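\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Opt}{\mathrm{OPT}}
\newcommand{\oldload}{\hat{\ell}}
\newcommand{\newload}{\check{\ell}}

\title{Online Load Balancing on Uniform Machines with Lazy Migration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online load balancing on uniformly related machines, jobs arrive one by one, never depart, and must be distributed over machines of different speeds so that the maximum load stays small.
With migration factor $\mu$, a job of size $p$ pays for reassigning jobs of total size $\mu p$, either on its arrival (non-amortized) or at any time from then on (amortized).
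Maack obtained competitive ratios of $8/3+\eps$ with amortized and $4+\eps$ with non-amortized migration factor $\mathcal{O}(1/\eps)$.
We give a simpler proof, in which a machine gives up jobs only when it exceeds its load limit.
The load bound then holds by construction, and the amortized migration is bounded by one geometric series per machine.
This also strengthens the amortized result: for every $\eps>0$, we obtain ratio $2+\eps$ with amortized migration factor $4/\eps$.
A weighted load limit gives ratio $4+\eps$ with non-amortized migration factor $8/\eps$ for $\eps\in(0,8]$.
\end{abstract}

\section{Introduction}

We study online load balancing on uniformly related machines with bounded migration, abbreviated USM.
There are $m$ machines with known speeds $s_i>0$.
Jobs $j$ with sizes $p_j>0$ are revealed one at a time, and each must be assigned before the next appears.
Jobs do not depart.
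The load $\ell_i$ of machine $i$ is the total size of its jobs divided by $s_i$.
An algorithm has competitive ratio $c$ if, after each arrival has been handled, its maximum load is at most $c$ times the optimum for the jobs seen so far.
While handling an arrival, the algorithm may reassign earlier jobs.
It has \emph{non-amortized migration factor} $\mu$ if the jobs reassigned on the arrival of $j$ always have total size at most $\mu p_j$.
It has \emph{amortized migration factor} $\mu$ if, at all times, the total size of all reassignments so far is at most $\mu$ times the total size of the jobs that have arrived.

\paragraph{Literature Review.}
Without migration, Aspnes et al.~\cite{AAFPW} reached ratio $8$ by guessing the optimum and doubling the guess when it fails.
The ratio was lowered to $3+\sqrt8\approx5.828$ by Berman et al.~\cite{BCK} (see also Bar-Noy et al.~\cite{BFN}), and Ebenlendr and Sgall~\cite{ES} proved a lower bound of $2.564$.
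A recent preprint by Chen and Xiao~\cite{CX} improves these bounds to roughly $4.857$ and $e$.

The migration factor goes back to Sanders et al.~\cite{SSS}, who achieved ratio $1+\eps$ on identical machines with a non-amortized factor exponential in $1/\eps$.
Deppert et al.~\cite{DFMV} show that an exponential factor is necessary for this, and Skutella and Verschae~\cite{SV} handle departures with amortized migration.
For related machines with departures, constant ratios with amortized reassignment are due to Westbrook~\cite{W} and Andrews et al.~\cite{AGZ}.
Krishnaswamy et al.~\cite{KLS} obtain ratio $2+\eps$ even on unrelated machines, with amortized recourse logarithmic in the number of jobs.

The closest work is that of Maack~\cite{M}, whose bounds are the best we know of for USM.
He gives polynomial time algorithms with ratio $8/3+\eps$ and amortized factor $2/\eps+1$ for $\eps>0$, and with ratio $4+\eps$ and non-amortized factor $8/\eps+1$ for $\eps\in(0,8]$.
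These algorithms hand each machine a migration budget and spend it eagerly.
The work then lies in bounding the loads.
For ratio $8/3+\eps$, this means balancing three parameters and estimating the unspent budget by a case distinction.

\paragraph{Results.}
We reverse the roles of the two bounds: the algorithm enforces the load bound, and the analysis bounds the migration.
In the amortized case, this leaves a single parameter and removes the budgets, the ordering of jobs by size, the special treatment of large jobs, and the case distinction.
The outcome is ratio $2+\eps$ with amortized factor $4/\eps$ for every $\eps>0$ (Theorem~\ref{thm:am}).
This implies Maack's amortized theorem with its stated constants (Corollary~\ref{cor:am}).
It also answers his question whether a variant of his approach can get below $2.564$.

The same reversal gives ratio $4+\eps$ with non-amortized factor $8/\eps$ for $\eps\in(0,8]$ (Theorem~\ref{thm:nonam}).
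Here the gain is smaller: we keep Maack's treatment of large jobs and his parameters, and replace his accounting over a phase by one invariant.
The proofs of both theorems and of the corollary use no outside results.

\section{Algorithmic Framework}

We number the machines so that $s_1\geq\dots\geq s_m$, and the \emph{slowest} machine of a set is the one with the largest index.
We write $\Opt$ for the optimal maximum load of the jobs revealed so far, including the one being handled.
This value never decreases.

\paragraph{Doubling Without Migration.}
The classical strategy~\cite{AAFPW} keeps a guess $T$ of $\Opt$ and puts each job on as slow a machine as the guess permits.
When a job fits nowhere, the guess is multiplied by a factor $\xi>1$.
A \emph{phase} is a maximal period with the same guess.
Each phase adds load at most $2T$ to a machine, so the loads are bounded by the geometric series $2T(1+\xi^{-1}+\xi^{-2}+\cdots)$.
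This series is what prevents choosing $\xi$ close to $1$.

\paragraph{Ideas and Notation.}
We cap the load at $2T$ by removing jobs of earlier phases when necessary.
The geometric series then bounds the load that a machine has \emph{lost}.
A machine that has lost a job stays well filled, so its losses can be charged to the jobs it currently holds.

We use the terminology of~\cite{BFN,M}.
A job is \emph{new} when it is put on a machine, even if it has been assigned before.
When a phase ends, all assigned jobs become \emph{old}.
The loads of the new and the old jobs on machine $i$ are $\newload_i$ and $\oldload_i$, so $\ell_i=\newload_i+\oldload_i$.
Machine $i$ is \emph{saturated} if $\newload_i\geq T$, and it is \emph{eligible} for job $j$ if $p_j\leq\eta Ts_i$.
The parameter $\eta\geq1$ is needed only in the non-amortized case, and a reader interested in the amortized result may set $\eta=1$ throughout.
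Unassigned jobs wait in a set $Q$, and to \emph{evict} a job is to move it from its machine to $Q$.
Every reassignment requires an eviction, so it suffices to bound the total size of the evictions, counted with multiplicity.

\paragraph{The Framework.}
Initially, the machines are empty and $T=p_1/s_1$, where $p_1$ is the size of the first job.
Every arriving job, including the first, is handled by Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\DontPrintSemicolon
$Q\gets\{j^*\}$\;
\While{$Q\neq\emptyset$}{
  let $j$ be any job in $Q$\;
  \eIf{some unsaturated machine is eligible for $j$}{
    let $i$ be the slowest such machine and perform a step for $(j,i)$\;
  }{
    $T\gets\xi T$, and all assigned jobs become old\;
  }
}
\caption{Handling the arrival of a job $j^*$.}
\label{alg}
\end{algorithm}

A \emph{step for $(j,i)$} follows Rule~A in the amortized case and Rule~B in the non-amortized case.
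\begin{description}
\item[Rule A ($\eta=1$, $\xi>1$).]
Move $j$ from $Q$ to $i$.
While $\ell_i>2T$, evict any old job from $i$.
\item[Rule B ($\eta>1$, $\xi=2\eta$).]
If $i$ holds an old job larger than $p_j/\eta$, declare one such job new and leave $j$ in $Q$.
Otherwise, move $j$ from $Q$ to $i$ and, while $\newload_i+\xi\oldload_i>(1+\eta)T$, evict a largest old job from $i$.
\end{description}
Since $i$ was unsaturated and eligible, we have $\newload_i<(1+\eta)T$ after moving $j$ to $i$.
Hence, both eviction loops stop at the latest when no old job is left on $i$.

\paragraph{First Results.}
For now, we need only one property shared by the two rules:
\begin{itemize}
\item[$(*)$] A step for $(j,i)$ evicts no new job and makes exactly one more job new. That job lies on $i$ and has size at least $p_j/\eta$.
\end{itemize}
The following is the usual volume argument for doubling algorithms (compare~\cite{AAFPW,BFN,M}).

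\begin{lemma}\label{lem:guess}
Under either rule, $T<\xi\,\Opt$ holds at all times.
\end{lemma}
\begin{proof}
Initially $T=\Opt$, so it suffices to show that $T<\Opt$ whenever a job $j\in Q$ has no unsaturated eligible machine.
Let $k$ be the smallest index of an unsaturated machine at that moment.
If there is none, let $k=m+1$ and $s_k=0$.

We claim that $j$ and all new jobs on machines $i<k$ are larger than $Ts_k$.
This is trivial for $k=m+1$, so let $k\leq m$.
The claim holds for $j$ because $k$ is not eligible for $j$.
A new job on $i<k$ became new in a step for some pair $(j',i)$ in the current phase.
New loads do not decrease within a phase, so $k$ was unsaturated then.
As $i$ was chosen rather than $k$, we have $p_{j'}>\eta Ts_k$, and $(*)$ gives the claim.

A schedule with maximum load at most $T$ would have to put all these jobs on machines $i<k$.
But those machines are saturated, so the jobs have total size at least $p_j+T\sum_{i<k}s_i$, which is too much.
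\end{proof}

\begin{remark}\label{rem:time}
Consider $n$ jobs of total size $P$.
By $(*)$, a phase has at most $n$ steps.
By Lemma~\ref{lem:guess} and $\Opt\leq P/s_1$, there are at most $2+\log_\xi(P/p_1)$ phases.
So the algorithm terminates, and the number of arithmetic operations is polynomial in the input length and $1/(\xi-1)$.
For rational inputs and parameters, all numbers involved have polynomial length.
\end{remark}

\section{Results}

It remains to analyze the two rules.
The two subsections are independent of each other.

\subsection{Amortized Approach}

Rule~A restores $\ell_i\leq2T$ in every step, and $T$ never decreases.
Hence, all loads are at most $2T$ between steps, and Lemma~\ref{lem:guess} gives competitive ratio $2\xi$.
To bound the migration, we compare what a machine has lost with what it holds.

\begin{lemma}\label{lem:am}
With Rule~A, the amortized migration factor is at most $2/(\xi-1)$.
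\end{lemma}
\begin{proof}
Fix a point in time.
Let $E_i$ be the total size of all evictions from machine $i$ so far, and let $W_i$ be the total size of the jobs now on $i$.
Since $\sum_iW_i$ is at most the total size of the jobs that have arrived, it suffices to show $E_i\leq 2W_i/(\xi-1)$ for each $i$.
Assume $E_i>0$, and let $T$ be the guess at the time of the latest eviction from $i$.

Just before that eviction, the load of $i$ exceeded $2T$.
The evicted job contributed at most $T$, because $i$ was eligible for it when it was placed.
No job has left $i$ since, so
\[W_i>Ts_i.\]

In a phase with guess $T'$, machine $i$ evicts only jobs that it held at the end of the previous phase.
These have total size at most $2T's_i/\xi$.
Each is evicted at most once in the phase, since it is new once it is placed again.
Summing over $T'=T,T/\xi,T/\xi^2,\dots$ yields
\[E_i\leq 2Ts_i\,(\xi^{-1}+\xi^{-2}+\cdots)=\frac{2Ts_i}{\xi-1}<\frac{2W_i}{\xi-1}.\qedhere\]
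\end{proof}

Choosing $\xi=1+\eps/2$ and recalling Remark~\ref{rem:time}, we obtain:

\begin{theorem}\label{thm:am}
For every $\eps>0$, USM admits a polynomial time algorithm with competitive ratio $2+\eps$ and amortized migration factor $4/\eps$.
\end{theorem}

Now apply the theorem with $\eps+2/3$ in place of $\eps$.
The resulting factor $4/(\eps+2/3)$ is smaller than $2/\eps+1$, because $\eps+1/\eps\geq2$ implies
\[\Big(\frac2\eps+1\Big)\Big(\eps+\frac23\Big)=\frac83+\eps+\frac{4}{3\eps}>4.\]
This proves Maack's main theorem~\cite[Theorem~9]{M}, and with it his weaker result for ratio $3+\eps$ \cite[Theorem~5]{M}:\footnote{The calculation preceding Theorem~9 in the arXiv version of~\cite{M} uses the load bound $2T$, whereas Lemma~8 there provides $(1+\eta)T$ with $\eta>1$. This affects only the constant in the migration factor, and the corollary confirms the theorem as stated.}

\begin{corollary}\label{cor:am}
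For every $\eps>0$, USM admits a polynomial time algorithm with competitive ratio $8/3+\eps$ and amortized migration factor $2/\eps+1$.
\end{corollary}

\subsection{Non-amortized Approach}

Under Rule~A, a tiny job may push out a large one, which is no longer affordable.
Rule~B prevents this with a device from~\cite{M}: large old jobs are declared new and stay where they are.
Evicting the others from largest to smallest either takes a single job or overshoots by a factor of at most $2$.
This observation, and the resulting choice $\xi=2\eta$, are also from~\cite{M}.
We give the old load weight $\xi$ so that the load limit survives a change of phase.

\begin{lemma}\label{lem:nonam}
With Rule~B, all loads are at most $(1+\eta)T$ between steps, and the non-amortized migration factor is at most $1/(\eta-1)$.
\end{lemma}
\begin{proof}
Let $\Phi_i=\newload_i+\xi\oldload_i$, and note that $\ell_i\leq\Phi_i$.
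We claim that $\Phi_i\leq(1+\eta)T$ between steps.
Initially, $\Phi_i=0$.
Declaring an old job new decreases $\Phi_i$, and after a placement the eviction loop restores the bound.
A change of phase multiplies $T$ by $\xi$ and replaces $\Phi_i$ by $\xi\ell_i\leq\xi\Phi_i$.
This proves the claim and the load bound.

Next, suppose that placing $j$ on $i$ evicts jobs of sizes $q_1\geq\dots\geq q_r$.
We show that their sum is at most $p_j/\eta$.
For $r\leq1$, this holds because $i$ had no old job larger than $p_j/\eta$.
Let $r\geq2$.
Just before the last eviction, $\Phi_i$ still exceeded $(1+\eta)T$, and hence its value before the step.
This means $\xi(q_1+\dots+q_{r-1})<p_j$.
As $q_r\leq q_1$, the sum is less than $2p_j/\xi=p_j/\eta$.

Finally, let $E$ be the total size of the evictions caused by the arrival of $j^*$.
The set $Q$ starts as $\{j^*\}$ and ends empty, so the placements have total size $p_{j^*}+E$.
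Therefore $E\leq(p_{j^*}+E)/\eta$, that is, $E\leq p_{j^*}/(\eta-1)$.
\end{proof}

By Lemmas~\ref{lem:guess} and~\ref{lem:nonam}, the competitive ratio is at most $(1+\eta)\xi=2\eta(1+\eta)$.
For $\eta=1+\eps/8$ with $\eps\in(0,8]$, this equals $4+3\eps/4+\eps^2/32\leq4+\eps$.
Together with Remark~\ref{rem:time}, we obtain the following, which contains~\cite[Theorem~7]{M}:

\begin{theorem}\label{thm:nonam}
For every $\eps\in(0,8]$, USM admits a polynomial time algorithm with competitive ratio $4+\eps$ and non-amortized migration factor $8/\eps$.
\end{theorem}

\section{Conclusion}

We leave two questions open.
The first is whether ratio $2+\eps$ can be reached with a non-amortized migration factor depending only on $\eps$.
Rule~B loses its additional factor of $2$ solely through the last eviction of a step.
The second, raised in~\cite{M}, is whether a constant migration factor permits a ratio below $2$.
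Our placement rule lets an almost saturated machine accept a job of load $T$, so this seems to require a different way of placing jobs.

\end{document}
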